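# The Price of Ordering in Ensemble Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordering-based pruning arranges the base classifiers in a sequence and keeps a prefix. Pareto pruning instead seeks the best ensemble of every size. We determine how much is lost in the worst case by requiring the ensembles to be prefixes, for binary classification by majority vote. If a classifier may be used repeatedly, one ordering matches the best ensemble of size $k$ with fewer than $(k+1)^4$ votes, for all $k$ at once. The exponent 4 is optimal, even if the error may grow by any constant factor. More generally, we find the exact trade-off between the exponents of the number of votes and the number of distinct classifiers, for any fixed number of orderings. Under independent voting noise of constant rate, with an error factor above 2, the optimal exponent becomes 2. Without repetition, no bound in terms of $k$ exists. Finally, we construct instances on which the unmodified Pareto Ensemble Pruning algorithm gains a power arbitrarily close to 4 over every ordering, in expected polynomial time.

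## Introduction

Ensemble pruning selects some of the trained base classifiers to vote, aiming at both a low error and a small size (Zhou, Wu, and Tang 2002). A widely used family of methods sorts the classifiers and cuts the sequence where the error or the budget suggests (Margineantu and Dietterich 1997; Martínez-Muñoz, Hernández-Lobato, and Suárez 2009). Some variants allow a classifier to be selected again (Caruana et al. 2004). Whatever criterion is used for sorting, the resulting ensembles are nested.

Qian, Yu, and Zhou (2015) proposed PEP (Pareto Ensemble Pruning), which treats error and size as two objectives and keeps ensembles that need not be nested. They proved that PEP matches the greedy ordering method, called OEP, at every size. They also gave instances where OEP, guided by the validation error, misses a perfect ensemble of three classifiers. That separation concerns one sorting criterion. It leaves open whether a better criterion would close the gap, or whether ordering itself has a price.

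This paper determines that price. Let $e(k)$ be the least error of a majority vote of size at most $k$. We ask for one ordering that has, for every $k$, a short prefix with error close to $e(k)$. Table 1 gives the worst-case answers. The lower bounds apply to all orderings, including those chosen with unlimited computation, and they tolerate any constant factor in the error.

**Table 1:** Prefix size needed to match $e(k)$ for all $k$ simultaneously. Size counts votes, and repetition is allowed except in the last row. The constant exponents are optimal.

| Setting | Size | Theorems |
|---|---|---|
| One ordering | $k^4$ | 1, 2 |
| A fixed number $p$ of orderings | $k^{(p+1)^{1+1/p}/p}$ | 1, 2 |
| $O(k^a)$ distinct classifiers, $1<a\le 2$ | $k^{a^2/(a-1)}$ | 1, 2 |
| $Ck$ distinct classifiers, fixed $C\ge4$ | $k^{\Theta(\log k)}$ | 3 |
| Independent noise, error factor above 2 | $k^2$ | 5 |
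| No repetition | unbounded | 4 |

We also show that PEP itself attains the separations of the first three rows in expected polynomial time, on suitably constructed instances (Theorem 6). If only one budget matters, an ordering can of course list the best ensemble first. However, no greedy criterion can guarantee this. For each criterion, OEP without repetition can have error close to $1/2$ at every prefix, although a perfect ensemble exists (Theorem 7).

Earlier theory shows that finding small accurate votes is NP-hard (Tamon and Xiang 2000; Nock 2002), whereas our lower bounds need no complexity assumption. Later guarantees for Pareto optimization, surveyed by Qian (2026), compare it with particular algorithms such as greedy selection. Wang, Gupta, and You (2018) optimize an ordering for early exit on individual examples, which is a different goal.

The closest techniques come from online bidding (Chrobak et al. 2008) and contract scheduling (Russell and Zilberstein 1991; Bernstein et al. 2002; López-Ortiz, Angelopoulos, and Hamel 2014). The doubling strategy and the constants $4$ and $(p+1)^{1+1/p}/p$ belong to that literature. There the costs of successive solutions add, and the constants are multiplicative factors. We show that for majority votes the costs must multiply, however the ensembles are interleaved or partly used. This turns the factors into exponents.

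The following sections give the ordering approach, its analysis, and the conclusion.

## The Ordering Approach

We are given a validation set of $m$ examples with labels in $\{-1,+1\}$ and a pool of classifiers $h_1,\dots,h_n$. An ensemble is a vector $\boldsymbol s$ of $n$ nonnegative integers, where $s_i$ counts the votes of $h_i$. Its *size* is $|\boldsymbol s|=\sum_i s_i$, and its *support* is the number of nonzero entries. Its *margin* on $(\boldsymbol x,y)$ is $y\sum_i s_ih_i(\boldsymbol x)$.

The loss $\ell(v)$ of a margin $v$ is $1$, $1/2$ or $0$ when $v$ is negative, zero or positive. The error $\mathrm{err}(\boldsymbol s)$ is the average loss. The Pareto front is described by
$$e(k)=\min\{\mathrm{err}(\boldsymbol s): 1\le|\boldsymbol s|\le k\}.$$
Our noise-free results also hold if this minimum is restricted to subsets of the pool.

**Definition 1** (Ordering). *An ordering is a finite or infinite sequence of classifiers from the pool. Repetition is allowed unless stated otherwise. Each prefix is regarded as an ensemble.*

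An ordering cannot withdraw earlier votes, but it can outvote them. Algorithm 1 does this in the way that a decision list is usually written as a threshold function. It takes the ensembles as input, for example from a run of PEP.

**Algorithm 1** (Outvoting). *Given ensembles $\boldsymbol s_0,\boldsymbol s_1,\dots$ of odd size and an integer $p\ge1$:*

1. *Start with $p$ empty orderings, numbered $0,\dots,p-1$.*
2. ***for*** $t=0,1,\dots$
3. &emsp;*Let $T$ be the current length of ordering $t\bmod p$.*
4. &emsp;*Append $T+1$ copies of $\boldsymbol s_t$ to that ordering.*

Odd size is no restriction. Delete a uniformly random vote from a nonempty ensemble of even size. Nonzero margins keep their signs, and zero margins become $+1$ or $-1$ with equal probability. Hence some deletion does not increase the error.

## Theoretical Analysis

For an integer $p\ge1$ and a real $a>1$, define
$$b^*(p,a)=\min_{1<r\le a}\frac{r^{p+1}}{r^p-1}.$$
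The minimum is attained at $r=\min\{a,(p+1)^{1/p}\}$. Thus $b^*(1,a)=a^2/(a-1)$ for $a\le2$, and $b^*(p,a)=(p+1)^{1+1/p}/p$ for $a\ge2$.

We first show that $b^*$ is the exact price of ordering. We then consider noise, the PEP algorithm, and greedy criteria.

### An Ordering Can Follow the Pareto Front

**Theorem 1.** *Fix $p\ge1$ and $a>1$. Every instance has $p$ orderings such that, for every $k\ge1$, some prefix of one of them has error at most $e(k)$, support $O(k^a)$, and size less than $(k+1)^{b^*(p,a)}$.*

The proof applies Algorithm 1 to optimal ensembles whose budgets grow doubly exponentially. Lemma 1 describes one step.

**Lemma 1.** *After step 4, the extended ordering predicts exactly as $\boldsymbol s_t$ does. Its length $T'$ satisfies $T'+1=(T+1)(|\boldsymbol s_t|+1)$.*

*Proof.* Every margin of $\boldsymbol s_t$ is odd. The new votes therefore contribute at least $T+1$ in absolute value, while the old votes contribute at most $T$. The new length is $T+(T+1)|\boldsymbol s_t|$. □

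*Proof of Theorem 1.* Let $r$ attain $b^*(p,a)$. Let $\boldsymbol s_t$ be an ensemble of odd size that is optimal among those of size at most $2^{r^t}-1$, and run Algorithm 1.

Given $k$, take the least $t$ with $k+1\le2^{r^t}$. Then $2^{r^t}\le(k+1)^r$. By Lemma 1, the prefix completed in round $t$ has error at most $e(k)$. Its size is less than
$$2^{\,r^t+r^{t-p}+r^{t-2p}+\cdots}\le 2^{\,r^t r^p/(r^p-1)}\le(k+1)^{r^{p+1}/(r^p-1)}.$$
Since $r^t-r^{t'}\ge(r-1)(t-t')$ for $0\le t'\le t$, its support is at most
$$\sum_{t'\le t}2^{r^{t'}}\le \frac{2^{r^t}}{1-2^{1-r}}=O(k^a).\qquad□$$

### No Ordering Can Do Better

Theorem 2 shows that Theorem 1 has the best exponent for all $p$ and $a$. Throughout, $C$ is a positive integer.

**Theorem 2.** *Fix $p\ge1$, $a>1$, $0<b<b^*(p,a)$ and $C$. There are $\epsilon>0$ and instances with arbitrarily large $n$ and $m=O(n)$ with the following property. For any $p$ orderings there is a $k$ such that no prefix has simultaneously*
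$$\text{error}\le Ce(k)+\epsilon,\qquad \text{support}\le Ck^a,\qquad \text{size}\le Ck^b.$$
*The classes are balanced, and each base classifier is a decision tree of depth at most 3 on two features with error below $0.27$.*

Support never exceeds size. Taking $a=\max\{b,2\}$ therefore gives the lower bounds on size alone, including $k^{4-\delta}$ for one ordering and any fixed $\delta>0$.

Repeated votes can be stored as weights, so one may prefer to keep the support linear in $k$. Theorem 3 shows that this takes superpolynomial total weight. Theorem 4 treats the opposite case, where repetition is forbidden.

**Theorem 3.** *Every instance has an ordering that, for every $k\ge2$, attains error at most $e(k)$ with support at most $4k$ and size $k^{O(\log k)}$.*

*Conversely, fix $p$ and $C$. There are $c>0$ and instances with arbitrarily large $n$ and $m=\mathrm{poly}(n)$ with the following property. For any $p$ orderings there is a $k\ge\sqrt n$ such that every prefix with error at most $Ce(k)$ and support at most $Ck$ has size at least $k^{c\log k}$.*

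**Theorem 4.** *For every function $\varphi$ and every $C$, there is an instance on which no ordering without repetition has, for all $k$, a prefix of size at most $\varphi(k)$ and error at most $Ce(k)$.*

All three lower bounds use Situation 1. It contains families of increasing size and accuracy. On the positive examples, a family is either right by a single vote or unanimously wrong. Correcting its mistakes is therefore expensive.

**Situation 1.** Let $k_1<\dots<k_L$ be powers of 3, and let $Q\ge2$ be an integer. Put $M=k_L$ and $d_i=M/k_i$. The examples are integer pairs $(j,u)$ with $1\le j\le L+1$ and $0\le u<2M$. We call $j$ the *region*.

- For $j\le L$, the example $(j,u)$ has label $+1$ and occurs $Q^{L-j}$ times.
- The example $(L+1,u)$ has label $-1$ and occurs $\sum_{j\le L}Q^{L-j}$ times.

The pool consists of the families $F_i=\{h_{i,v}:0\le v<k_i\}$ for $1\le i\le L$, where
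$$h_{i,v}(j,u)=+1\iff j\le i\ \text{ and }\ (u-2vd_i)\bmod 2M<M+d_i.$$

Let $w_j$ be the fraction of the data in region $j$. View $u$ as a point on a circle divided into $k_i$ cells of length $2d_i$. Each member of $F_i$ accepts an arc of $(k_i+1)/2$ cells, and one arc starts at each cell. Thus $F_i$ has margin 1 on regions $1,\dots,i$. It is unanimously wrong on regions $i+1,\dots,L$ and unanimously right on region $L+1$. Consequently,
$$e(k_j)\le\mathrm{err}(F_j)=\sum_{j<i\le L}w_i\le\frac{w_j}{Q-1}.\tag{1}$$

We say that an ensemble *reaches level $j$* if its error is at most $w_j/8$, where $1\le j\le L$. It then reaches all lower levels too.

For later use, the next three lemmas allow *voting noise* of rate $\eta\in[0,1/2)$. Every vote, including each repeated vote, is flipped independently with probability $\eta$, and error means expected error. The case $\eta=0$ is the model above.

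**Lemma 2.** *In Situation 1, suppose that an ensemble reaches level $j$ and contains $N$ votes from $F_1\cup\dots\cup F_{j-1}$. Then there is an $i\ge j$ such that, with $g=2^{i-j+2}$, at least $k_i/g$ members of $F_i$ each have at least $(N+1)/g$ votes.*

*Proof.* Pair the example $(j,u)$ with $(j,(u+M)\bmod 2M)$. For $i\ge j$, every arc of $F_i$ contains at least one point of the pair. The arc of $h_{i,v}$ contains both exactly when
$$\lfloor u/d_i\rfloor\equiv2v\pmod{k_i}.$$
As $k_i$ is odd, this determines a unique $v=v_i(u)$, which is uniform when $u$ is uniform. Let $Z(u)$ be the total number of votes of the classifiers $h_{i,v_i(u)}$ with $i\ge j$.

Use the same noise on both examples of the pair, which does not change their expected losses. In the sum of the two margins, all votes cancel except the $Z(u)$ votes that are right on both and the $N$ votes that are wrong on both. The sum is therefore
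$$2\Big(\sum_{l=1}^{Z(u)}\xi_l-\sum_{l=1}^{N}\xi'_l\Big),$$
where the $\xi_l,\xi_l'$ are independent signs with mean $1-2\eta$.

If $Z(u)\le N$, this sum is stochastically dominated by a symmetric variable. Indeed, the terms $\xi_l-\xi'_l$ for $l\le Z(u)$ are symmetric, and each remaining $-\xi'_l$ is dominated by a fair sign. So the sum is nonpositive with probability at least $1/2$. When it is nonpositive, the two losses add up to at least 1. The average loss on region $j$ is thus at least $\Pr_u[Z(u)\le N]/4$.

Suppose that the conclusion fails for all $i\ge j$, and write $g_i=2^{i-j+2}$. For each $i$, the classifier $h_{i,v_i(u)}$ then has at least $(N+1)/g_i$ votes with probability less than $1/g_i$. Since $\sum_i1/g_i<1/2$, we have $Z(u)<(N+1)/2$ with probability greater than $1/2$.

This inequality forces $Z(u)\le N$, because each of $Z(u)$ and $N$ is either 0 or at least 1. The error then exceeds $w_j/8$, a contradiction. □

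Lemma 3 applies this bound along the orderings and shows that the costs multiply.

**Lemma 3.** *In Situation 1, consider $p$ orderings. Suppose that each level $j$ is reached by some prefix of support at most $U_j$ and size at most $V_j$. Then there are indices $0=i_0<i_1<\dots<i_\tau=L$ and $c_1,\dots,c_\tau\in\{1,\dots,p\}$ such that, with $j_t=i_{t-1}+1$ and $g_t=2^{i_t-j_t+2}$,*
$$\frac{k_{i_t}}{g_t}\le U_{j_t}\qquad\text{and}\qquad\prod_{t'\le t:\ c_{t'}=c_t}\frac{k_{i_{t'}}}{g_{t'}^2}\le V_{j_t}\qquad(1\le t\le\tau).\tag{2}$$

*Proof.* Given $i_{t-1}<L$, choose an ordering $c_t$ that reaches level $j_t$ within the bounds. Take its shortest prefix that reaches this level. That prefix also satisfies the bounds. Lemma 2 supplies $i_t\ge j_t$ and the first inequality.

Let $\nu_t$ count the votes from $F_{i_t}$ in this prefix, and let $N_t$ count those from families below $j_t$. Lemma 2 gives
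$$\nu_t\ge(N_t+1)k_{i_t}/g_t^2.$$
Suppose that an earlier step $t'$ used the same ordering. Its prefix was the shortest one reaching a lower level, so it is contained in the present prefix. Since $i_{t'}<j_t$, we have $N_t\ge\nu_{t'}$. By induction, $\nu_t$ is at least the product in (2). Finally, $\nu_t\le V_{j_t}$. □

After taking logarithms, (2) becomes a scheduling problem. We bound it with a product potential, a device used for search problems by Kupavskii and Welzl (2018).

**Lemma 4.** *Let $0<b<b^*(p,a)$. There are a rational $\rho>1$ and an integer $L\ge2$, depending only on $p,a,b$, with the following property. Fix any $C'>0$, and take $X$ sufficiently large with $X\rho,\dots,X\rho^L$ integers. In Situation 1 with $k_i=3^{X\rho^i}$, for any $p$ orderings, some level $j$ is reached by no prefix of support at most $C'k_j^a$ and size at most $C'k_j^b$.*

*Proof.* The assumption on $b$ says that $r^p(1-r/b)<1$ for all $r\in[1,a]$. By continuity, we can choose a rational $\rho>1$ and a $\gamma\in(0,1)$ such that, with $a'=\rho^2a$ and $b'=\rho^2b$,
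$$r^p(1-r/b')\le\gamma\qquad\text{for all }r\in[1,a'].\tag{3}$$
Put $\sigma=(\rho-1)b$, and choose $L\ge 2$ with
$$\frac{L\ln\rho}{\ln a'}>\frac{p\ln(b'/\sigma)}{\ln(1/\gamma)}.\tag{4}$$

Suppose that every level is reached within the bounds, and apply Lemma 3. Write $y_t=X\rho^{i_t}$, so that $y_0=X$ and $\log_3k_{j_t}=\rho y_{t-1}$. Define the load of ordering $c$ by
$$\lambda_c(t)=\sigma X+\sum_{1\le t'\le t:\ c_{t'}=c}y_{t'}.$$
Since $\tau\le L$ and $g_t\le2^{L+1}$, taking logarithms in (2) gives
$$y_t\le\rho a\,y_{t-1}+O(1),\qquad\lambda_{c_t}(t)\le(\rho b+\sigma)y_{t-1}+O(1),$$
with constants independent of $X$. We have $\rho a<a'$ and $\rho b+\sigma<b'$. For large $X$, therefore,
$$y_t\le a'y_{t-1},\qquad\lambda_{c_t}(t)\le b'y_{t-1}.\tag{5}$$

Let $\Phi_t=y_t^{-p}\prod_c\lambda_c(t)$. Then $\Phi_0=\sigma^p$. Every load at time $t$ is at most $b'y_t$, so $\Phi_t\le(b')^p$. With $r=y_t/y_{t-1}$, inequalities (3) and (5) give
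$$\frac{\Phi_{t-1}}{\Phi_t}=r^p\Big(1-\frac{y_t}{\lambda_{c_t}(t)}\Big)\le r^p\Big(1-\frac r{b'}\Big)\le\gamma.$$
Hence $\tau\le p\ln(b'/\sigma)/\ln(1/\gamma)$. On the other hand, $y_\tau/y_0=\rho^L$, so (5) gives $\tau\ge L\ln\rho/\ln a'$. This contradicts (4). □

*Proof of Theorem 2.* Use Lemma 4 with $C'=C$ and $Q=32C+1$, and put $\epsilon=w_L/32$. This number does not depend on $X$. By (1), any ensemble with error at most $Ce(k_j)+\epsilon$ reaches level $j$. The claim follows with $k=k_j$, for the level $j$ supplied by Lemma 4.

As $L$ and $Q$ are constants, $m=O(k_L)=O(n)$. Each classifier needs one threshold test on $j$ and at most two on $u$. Its error is at most $w_1/2+w_1/32<0.27$, because $w_1\le1/2$. □

*Proof of Theorem 3.* For the upper bound, run Algorithm 1 with $p=1$ on optimal odd ensembles for the budgets $2^t-1$, $t\ge1$. The least $t$ with $k\le2^t-1$ satisfies $2^t\le2k$. The corresponding prefix has support less than $2^{t+1}\le4k$. By Lemma 1, its error is at most $e(k)$ and its size is less than $2^{t(t+1)/2}$.

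For the lower bound, use Situation 1 with $k_i=3^{L+i}$, $Q=32C+1$ and large $L$. Then $m=\mathrm{poly}(n)$ and $\sqrt n\le k_j\le9^L$. Put $J=1+\lceil\log_{3/2}(4C)\rceil$.

Suppose that every level $j$ is reached with support at most $Ck_j$ and size less than $2^{L^2/(pJ)}$. The first inequality of (2) gives $(3/2)^{i_t-j_t}\le4C$. Hence $i_t-i_{t-1}\le J$, and some ordering is used in at least $L/(pJ)$ steps.

Each such step contributes a factor of at least $3^L/4^{J+1}>2^L$ to the product in (2). This contradicts the size bound. The theorem follows from (1) and $L\ge\log_9k_j$. □

*Proof of Theorem 4.* Use Situation 1 with $L=2$, $Q=32C+1$, $k_1=27$ and $k_2>\max\{27,8\varphi(27)\}$. Suppose that the required ordering exists. By (1), it reaches level 1 within $\varphi(27)$ votes, and it reaches level 2.

Apply Lemma 2 to the shortest prefix reaching level 1. The case $i=2$ would need $k_2/8>\varphi(27)$ votes. So $i=1$, and the prefix contains at least 7 members of $F_1$.

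Every prefix reaching level 2 contains this prefix. By Lemma 2, it gives some classifier at least $(7+1)/4=2$ votes, a contradiction. □

Without noise, Lemma 2 uses only that nonzero vote counts are at least 1. The lower bounds of Theorems 2 and 3 therefore also cover stagewise methods that append classifiers with real weights of at least 1. Size then means total weight.

### Noise Can Halve the Exponent

Situation 1 relies on majorities that win by one vote, which noise destroys. Theorem 5 shows that a polynomial price remains. Let $e_\eta(k)$ be the least expected error of an ensemble of size at most $k$ under voting noise of rate $\eta$.

**Theorem 5.** *Fix $0<\eta<1/2$.*

*(i) For every fixed $\delta>0$, every instance has an ordering that attains expected error at most $(2+\delta)e_\eta(k)$ with size $O(k^2)$, for all $k$.*

*(ii) For every $0<\beta<2$ and every $C$, there is an instance on which no ordering attains expected error at most $Ce_\eta(k)$ with size at most $Ck^\beta$, for all $k$.*

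The reason for (i) is that margins much smaller than $\sqrt k$ are of little use to a noisy ensemble, so they need not be preserved. Lemma 5 makes this precise. Put $\theta=1-2\eta$ and $\kappa=1/(4\eta(1-\eta))$.

**Lemma 5.** *Suppose that an ensemble of size $k$ has noise-free margin $\Delta$ and expected loss $q$ on an example. If $\Delta\le0$, then $q\ge1/2$. If $\Delta>0$, then with $E=\exp(2\kappa\Delta^2/k)$,*
$$q\ge\frac1{4E}\qquad\text{and}\qquad q\ge\frac{1-\sqrt{E-1}}2.$$

*Proof.* For $\Delta\le0$, the noisy margin is dominated by a symmetric variable, as in Lemma 2. A symmetric margin has expected loss $1/2$.

For $\Delta>0$, choose a uniformly random set $A$ of $\Delta$ votes among the $(k+\Delta)/2$ correct ones, and replace them by fair signs. The modified margin is symmetric. Let $W$ be the likelihood ratio of the modified vote vector to the original noisy one, averaged over $A$. Then $\mathbb E[W\ell]=1/2$ and $\mathbb E W=1$.

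Let $A'$ be an independent copy of $A$. Each vote in $A\cap A'$ contributes a factor $\kappa$ to the second moment. Expanding $\kappa=1+(\kappa-1)$ over subsets of $A$ gives
$$\mathbb E W^2=\mathbb E\,\kappa^{|A\cap A'|}\le\Big(1+(\kappa-1)\frac{2\Delta}{k+\Delta}\Big)^{\Delta}\le E.$$
By the Cauchy–Schwarz inequality and $\ell^2\le\ell$, we get $1/4\le qE$. Also,
$$|1/2-q|=\big|\mathbb E[(W-1)(\ell-1/2)]\big|\le\tfrac12\sqrt{E-1}.\qquad□$$

*Proof of Theorem 5.* (i) By Lemma 5, there is a $\delta_0>0$ such that $\Delta<\delta_0\sqrt k$ implies $q\ge1/(2+\delta)$. Choose an integer $c\ge2/\delta_0$ with
$$\theta^2c/16\ge2\kappa+(\ln4)/\delta_0^2.$$

Given any prefix of length $T$ and an ensemble of size $k$, append $R=\lceil c(1+T/\sqrt k)\rceil$ copies of the ensemble. We claim that the new expected loss is at most $(2+\delta)q$ on every example.

This is immediate if $\Delta<\delta_0\sqrt k$. Otherwise $R\Delta\ge2T$ and $Rk\ge T$. The new noisy margin then has mean at least $\theta R\Delta/2$ and at most $2Rk$ terms. Hoeffding's inequality bounds the expected loss by
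$$\exp\Big(-\frac{\theta^2R\Delta^2}{16k}\Big)\le\frac14\exp\Big(-\frac{2\kappa\Delta^2}{k}\Big)\le q.$$

If $k\le K$ and $T\le\sqrt K$, the new length is at most $BK$, where $B=2c+2$. Apply this step successively to optimal ensembles for the budgets $K_0=1$ and $K_{t+1}=(BK_t)^2$. After round $t$ the length is at most $BK_t$. For a given $k$, the least $t$ with $K_t\ge k$ has $BK_t\le B^3k^2$.

(ii) Use Lemma 4 with $p=1$, $a=4$, $b=2\beta$ and $Q=32C+1$. Choose an integer $R$ with $\exp(-\theta^2R/2)\le w_L/(32C)$. This choice does not depend on $X$.

The ensemble of $Rk_j$ copies of $F_j$ has size $k=Rk_j^2$. Wherever $F_j$ is right, Hoeffding's inequality bounds its expected loss by $\exp(-\theta^2R/2)$. With (1), this gives $Ce_\eta(k)\le w_j/16$.

An ordering with the stated guarantee would thus reach every level $j$ with size, and hence support, at most $CR^\beta k_j^{2\beta}$. This contradicts Lemma 4 with $C'=CR^\beta$. □

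### PEP Can Do Better Than Every Ordering

We recall PEP (Qian, Yu, and Zhou 2015). It maintains a set $P\subseteq\{0,1\}^n$ of solutions that are mutually nondominated in error and size. The empty solution is assigned error $+\infty$.

Each iteration picks a uniform member of $P$ and flips every bit with probability $1/n$. If the offspring is not dominated, it enters $P$ and starts a variable-depth search (VDS). The VDS flips every bit once, each time choosing an unflipped bit that gives the least error. All visited solutions are offered to $P$. An iteration takes $O(n^2)$ evaluations, and $|P|\le n+1$.

**Theorem 6.** *Fix $p,a,b,C$ as in Theorem 2. There are instances with arbitrarily large $n$ and $m=\mathrm{poly}(n)$ on which PEP, using the validation error, obtains a set $P$ with the following property in $O(n^6)$ expected evaluations. For any $p$ orderings there is a nonzero $\boldsymbol s\in P$ such that no prefix has error at most $C\,\mathrm{err}(\boldsymbol s)$, support at most $C|\boldsymbol s|^a$ and size at most $C|\boldsymbol s|^b$.*

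The orderings may repeat classifiers here, although PEP cannot. The proof gives each family a small entry point, from which added examples guide the VDS to the whole family. We specify the classifiers by where they are right, so they are no longer required to be shallow trees.

**Situation 2.** Start from the instance of Theorem 2, and let $m_0$ be its number of examples. Replace each $F_i$ by a family $F_i^+$ containing:

- four copies of each member of $F_i$, two of *type I* and two of *type II*;
- three *keys*, which are wrong on all original examples.

Add the following examples.

1. For each $i$, each key of $F_i^+$ and each classifier $z\notin F_i^+$, add an example on which exactly that key, $z$ and the type II members of $F_i^+$ are wrong.
2. Add the same examples with type I in place of type II.
3. For each pair of classifiers that are not both keys, add an example on which exactly these two are wrong.

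Repeat each example of kinds 2 and 3 exactly $2m_0+1$ times. If the original examples and those of kinds 2 and 3 now number $m_1$, repeat each example of kind 1 exactly $2m_1+1$ times.

*Proof of Theorem 6.* Situation 2 has polynomially many examples. We count total loss rather than average loss. The family $F_i^+$ is right on all added examples. On an original example where $F_i$ has margin $\Delta$, it has margin $4\Delta-3$, which has the same sign. Thus $F_i^+$ and $F_i$ have equal total loss.

We first show that no solution dominates the key triple of $F_i^+$. The triple is right on all added examples, so its loss is $m_0$. Every classifier is wrong on some added example, so each solution of size 1 or 2 has loss greater than $m_0$. A triple containing a non-key is wrong on an example of kind 3, and also has loss greater than $m_0$. Any triple of keys has loss at least $m_0$. Hence, whenever mutation generates the key triple, a VDS starts from it.

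We next show that this VDS alternately adds type I and type II members until it reaches $F_i^+$. Members that it has added cannot be flipped again.

Suppose that equally many members of the two types have been added, and that the family is incomplete. The examples of kind 1 for family $i$ have margin 1. Adding a type I member gives zero loss on all examples of kind 1. Any other move adds a type II member, adds an outside classifier, or deletes a key. Each of these creates a tie on an example of kind 1, which costs more than $m_1$. So the VDS adds a type I member.

The examples of kind 2 for family $i$ now have margin 0. Adding a type II member gives size at least 5 and zero loss on all added examples. Any other move makes an example of kind 2 wrong, which costs more than $m_0$. So the VDS adds a type II member. By induction it visits $F_i^+$, however ties between moves are broken.

PEP finds the empty solution in $O(n^2\log n)$ expected iterations (Qian, Yu, and Zhou 2015, Lemma 1) and never loses it. Afterwards, each iteration generates a given key triple with probability $\Omega(n^{-4})$. Since $L$ is constant, after $O(n^6)$ expected evaluations $P$ contains, for every $j$, a nonzero $\boldsymbol s_j$ with
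$$|\boldsymbol s_j|\le4k_j+3\le7k_j,\qquad\mathrm{err}(\boldsymbol s_j)\le\mathrm{err}(F_j^+).$$

Finally, take any $p$ orderings, delete their keys, and identify the copies of each classifier. This does not increase the size, the support, or the loss on original examples of any prefix. A prefix with error at most $C\,\mathrm{err}(\boldsymbol s_j)$ therefore becomes one that reaches level $j$ in Situation 1, by (1). Lemma 4 with $C'=C\cdot7^{\max\{a,b\}}$ completes the proof. □

### Every Greedy Criterion Can Fail

The results so far concern all budgets at once. Theorem 7 shows that a greedy ordering can fail even when only its best prefix matters.

OEP repeatedly adds the unused classifier $h$ that minimizes $f(S\cup\{h\})$, where $S$ is the set already chosen. We allow $f$ to be any function of the validation labels and the predictions of $S\cup\{h\}$. Ties are broken by a fixed order on prediction vectors.

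**Theorem 7.** *For every such $f$ and every odd $k\ge3$, there is an instance with $n=2k$ and $m=2k^{k+1}$ on which some $k$ classifiers have zero error, while every prefix produced by OEP has error at least $1/2-2/\sqrt k$.*

The proof is an adversary argument for priority algorithms (Borodin, Nielsen, and Rackoff 2003). It supplies independent classifiers, as in the boosting lower bound of Freund (1995).

*Proof.* Fix the labels. Classifiers $g_1,\dots,g_t$ partition the examples into cells according to which of them are right. Let $\mathcal U_t$ contain all prediction vectors that are right on exactly a fraction $(k+1)/(2k)$ of each cell. For $t<k$, let $g_{t+1}$ be the member of $\mathcal U_t$ that OEP prefers after choosing $g_1,\dots,g_t$.

After $t$ choices, all cell sizes are divisible by $2k^{k+1-t}$, so the construction is possible. Also, $\mathcal U_{t+1}\subseteq\mathcal U_t$ and $g_{t+1}\notin\mathcal U_{t+1}$.

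Split each final cell evenly among the positions $u\in\{0,\dots,2k-1\}$. Add $k$ classifiers, the $v$-th of which is right exactly when $(u-2v)\bmod2k<k+1$. They belong to $\mathcal U_k$, and together they have margin 1 everywhere. On the resulting pool, OEP first chooses $g_1,\dots,g_k$, because all unused classifiers after step $t$ belong to $\mathcal U_t$.

On a random example, the margins of $g_1,\dots,g_k$ are independent signs with mean $1/k$, and they are independent of $u$. Their total variation distance from fair signs is at most
$$\tfrac12\sqrt{(1+k^{-2})^k-1}\le1/\sqrt k.$$
It thus suffices to prove the bound $1/2-1/\sqrt k$ for fair signs. Prefixes of length at most $k$ then have error $1/2$.

A longer prefix has margin $G+Y(u)$, where $G$ is a sum of $k$ fair signs. As in Lemma 2, only one arc contains both $u$ and $u+k$ (modulo $2k$), so $Y(u)+Y(u+k)\le2$. Hence
$$\ell(G+Y(u))+\ell(-G+Y(u+k))\ge1$$
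unless $G+Y(u)\in\{0,1,2\}$. Given $u$, this event involves at most two possible values of $G$, each of probability at most $1/\sqrt k$. The two losses have the same expectation, which is therefore at least $1/2-1/\sqrt k$. □

## Conclusion

We have determined the worst-case price of ordering for binary majority votes. With repetition, one ordering follows the whole Pareto front at the cost of a fourth power, and no sorting criterion can lower this exponent. A fixed number of further orderings or constant-rate independent noise reduces the exponent, but the price remains polynomial. Without repetition it is unbounded. PEP realizes the noise-free polynomial separations efficiently on suitable instances.

The instances are constructed, and they do not show how large the gap is on real data. They do identify its source: early classifiers that are jointly wrong where later ensembles win only narrowly. It would be useful to measure this effect in trained pools. The exact exponent for a prescribed additive error tolerance, and the price under noise with an error factor of at most 2, remain open.
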